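# ON QUASIDIFFERENTIABLE EQUALITY-TYPE CONSTRAINTS WHICH REMAIN REGULAR UNDER EVERY SMOOTH PERTURBATION

Claude

*Autonomous unpublished manuscript*

We construct Lipschitzian quasidifferentiable equations which satisfy Polyakova's regularity condition at a given point whatever $C^1$ terms vanishing there are added to them. For one equation in $n$ variables this is possible if and only if $n\ge3$. For $m$ equations it is possible if $n\ge 3m+4\sqrt m+7$. It is impossible if $n\le 2m$, provided that the directional derivative is of class $C^2$ on some non-empty open set. The lower bound $2m+1$ is attained if an arbitrarily thin band of directions is excluded.

Key words: Quasidifferentiable Constraints, Regularity Conditions, Smooth Perturbations, Saddle Functions, Necessary Conditions for a Minimum.

## 1. Introduction

Polyakova [9] obtained necessary conditions for a minimum subject to a quasidifferentiable equation. Her regularity assumption is that the cone of feasible directions coincides with the zero set of the directional derivative of the constraint. She gave two tests for it, one in terms of local extrema of this derivative and one in terms of the sub- and superdifferential. For systems, the most general quasidifferential tests known to us are those of Dolgopolik [2,3].

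We ask whether the nonsmooth part of a constraint can guarantee regularity by itself, whatever the smooth part may be. A smooth constraint can never do so. Nor can the effect be detected by the second test of [9] or by the constraint qualification of [3] (see Section 6). We show that it nevertheless occurs, and we estimate the number of variables which it requires.

Let $h:E_n\to E_m$ be locally Lipschitzian, with quasidifferentiable components and $h(0)=0$. We call $h$ a *system of $m$ constraints* and write

$$H(g)=\frac{\partial h(0)}{\partial g}.$$

Each component of $H$ is a difference of two sublinear functions, and $h(x)=H(x)+o(|x|)$. Put

$$\gamma_0(h)=\{g\mid H(g)=0\},$$

$$\Gamma(h)=\{g\mid \exists\ \alpha_i\downarrow0,\ g_i\to g:\ h(\alpha_ig_i)=0\}.$$

We always have $\Gamma(h)\subset\gamma_0(h)$, and the regularity condition is the equality of these cones.

We call $h$ *absolutely regular in an open cone* $K$ if

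$$\Gamma(h+\varphi)\cap K=\gamma_0(h+\varphi)\cap K \tag{1}$$

for every $C^1$ mapping $\varphi:E_n\to E_m$ with $\varphi(0)=0$. If $K=E_n$ we say simply that $h$ is *absolutely regular*.

**Example 1.** The constraint $h(x)=|x_1|-|x_2|$ on $E_2$ is regular, but not absolutely regular. Indeed, for $\varphi(x)=x_2-x_1+|x|^2$ the open positive quadrant lies in $\gamma_0(h+\varphi)$ and contains no feasible point.

Let $n(m)$ be the least dimension in which there is an absolutely regular system of $m$ constraints with $H$ of class $C^2$ on some non-empty open set. The last requirement holds automatically if the sub- and superdifferentials are semialgebraic. We prove that

$$n(1)=3,\qquad 2m+1\le n(m)\le 3m+4\sqrt m+7, \tag{2}$$

and that $n(m)\le 2m+2$ for $m=2,3,7$. For $m=1$ the lower bound needs no smoothness assumption. All our examples are semialgebraic. We do not determine $n(m)$ exactly for $m\ge2$.

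The closest earlier constructions come from geometry. The homogeneous Hopf mappings of Example 2 are due to Lawson and Osserman [6]. Martinez-Maure [7], followed by Panina [8], disproved a conjecture of A.D. Alexandrov by finding nonlinear homogeneous functions on $E_3$ whose Hessian is nowhere definite on the tangent planes of the sphere. By Han, Nadirashvili and Yuan [4], such functions cannot satisfy a uniformly elliptic equation. This saddle property permits non-strict extrema, and so does not by itself imply (1). Our example in $E_3$ follows the plan of [7], which is to thicken a degenerate saddle surface with four horns, but we give our own formulas and prove the stronger property directly.

Below, "homogeneous" means positively homogeneous of degree one. A homogeneous function $u$ of class $C^2$ outside the origin is Lipschitzian and quasidifferentiable, since $u(x)+c|x|$ is convex for large $c$.

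## 2. Conditions for absolute regularity

A zero $g$ of a continuous mapping $G$ is *stable* if, for each neighbourhood $U$ of $g$, every continuous mapping sufficiently close to $G$ uniformly on $U$ has a zero in $U$. By Brouwer's theorem, a zero of a $C^1$ mapping is stable if the derivative there is surjective.

**Lemma 1.** *Suppose that, for every linear mapping $L$, all zeros of $H+L$ in $K\setminus\{0\}$ are stable. Then $h$ is absolutely regular in $K$.*

*Proof.* As $\alpha\downarrow0$, the mappings $g\mapsto\alpha^{-1}(h+\varphi)(\alpha g)$ tend to $H+\varphi'(0)$ uniformly on bounded sets. Hence every stable zero of the limit belongs to $\Gamma(h+\varphi)$. The origin always belongs to this cone. ∎

**Lemma 2.** *Let $L$ be linear, and let $G=H+L$ vanish at $g\in K\setminus\{0\}$. Write $G=(G_1,\hat G)$, where $\hat G$ has $m-1$ components. If*

$$G_1\ge-|\hat G| \tag{3}$$

*near $g$, then $h$ is not absolutely regular in $K$.*

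*Proof.* Choose a continuous nondecreasing function $e$ with $e(0)=0$ and $|h(x)-H(x)|<|x|\,e(|x|)$ for $x\ne0$. The function

$$\omega(x)=\int_{|x|}^{2|x|}e(\tau)\,d\tau$$

is of class $C^1$, has zero value and gradient at the origin, and exceeds $|h-H|$ elsewhere. Put $\varphi=L+(2\omega,0,\dots,0)$, so that $g\in\gamma_0(h+\varphi)$.

By homogeneity, (3) holds in an open cone containing $g$. If $h+\varphi$ vanished at a point $x\neq0$ of this cone, we would have both $|\hat G(x)|<\omega(x)$ and $G_1(x)<-\omega(x)$, contrary to (3). Thus $g\notin\Gamma(h+\varphi)$. ∎

**Theorem 1.** *A single constraint $h$ is absolutely regular if and only if, for every linear function $L$, the function $H+L$ takes both signs in every neighbourhood of each of its non-zero zeros.*

*Proof.* A zero with this property is stable by the intermediate value theorem, so Lemma 1 gives sufficiency. For necessity apply Lemma 2 to $h$ or to $-h$. ∎

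The sufficiency is the idea of [9, Theorem 1]. Non-strict extrema have to be excluded as well as the strict ones named there, as Example 1 shows.

For systems we use the following result [1, Section 20.3].

**Lemma 3** (see [1]). *Let $q$ be a quadratic mapping from a finite-dimensional real space to $E_c$. Suppose that the form $(\lambda,q)$ has at least $c$ negative eigenvalues for every $\lambda\ne0$. Then there is a point $b$ such that $q(b)=0$ and $q'(b)$ is surjective.*

The next theorem adapts the proof of the openness theorem in [1].

**Theorem 2.** *Let $H$ be of class $C^2$ outside the origin. Suppose that, for all $g\ne0$ and $\lambda\in E_m\setminus\{0\}$, the Hessian of $(\lambda,H)$ at $g$ has at least $m$ negative eigenvalues. Then $h$ is absolutely regular.*

*Proof.* Let $G=H+L$ vanish at $g\ne0$, let $G'(g)$ have rank $m-c$, and let $M$ be its kernel. As $\tau\downarrow0$,

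$$\tau^{-2}G(g+\tau b+\tau^2a)\longrightarrow\Theta(a,b)=G'(g)a+\tfrac12H''(g)[b,b] \tag{4}$$

uniformly on bounded subsets of $E_n\times M$.

Since $M$ has codimension $m-c$, each form $(\lambda,H''(g))$ with $\lambda\neq0$ retains at least $c$ negative eigenvalues on $M$. Apply Lemma 3 to the projection of $H''(g)[b,b]$ onto the orthogonal complement of the range of $G'(g)$. For the resulting $b$ and a suitable $a$, the mapping $\Theta$ vanishes at $(a,b)$ and has surjective derivative there. (If $c=0$, take $a=b=0$.) Thus $\Theta$ has a stable zero.

Given a neighbourhood $U$ of $g$, fix a sufficiently small $\tau$ in (4). Then every continuous mapping sufficiently close to $G$ vanishes in $U$. So $g$ is stable, and Lemma 1 applies. ∎

**Example 2.** Let $m\in\{1,2,3,7\}$ and $n\ge2m+2$. Write $x=(a,b,y)$ with $a,b\in E_{m+1}$. For $m\le2$ let $Q$ consist of the first $m$ of the two forms $|a|^2-|b|^2$ and $2(a,b)$. For $m=3,7$ let $Q$ consist of $m$ components of the quaternion or octonion product $2a\bar b$. Put $h(x)=Q(x)/|x|$ and $h(0)=0$.

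For $|\lambda|=1$ the form $q=(\lambda,Q)$ has eigenvalues $1$ and $-1$, each of multiplicity $m+1$, and all its other eigenvalues are zero. Let $|x|=1$. The vectors $\xi\perp x$ in the eigenspace of $-1$ form a space of dimension at least $m$. On this space the Hessian of $(\lambda,h)$ at $x$ equals

$$-(2+q(x))|\xi|^2\le-|\xi|^2 .$$

By Theorem 2, $h$ is absolutely regular.

## 3. The least dimension for a single constraint

**Theorem 3.** *An absolutely regular constraint $h:E_n\to E_1$ exists if and only if $n\ge3$. For $n\ge3$ it can be chosen homogeneous, semialgebraic and of class $C^1$ outside the origin.*

*Proof.* If $n=1$, then $H$ is linear near $g=1$. If $n=2$, subtract from $H(\tau,1)$ the affine function which agrees with it at $\tau=0$ and $\tau=1$. The difference has a local extremum in $(0,1)$, whose value we make zero by subtracting a constant. In both cases the condition of Theorem 1 fails.

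Example 2 covers $n\ge4$. It remains to construct a function $h=H$ on $E_3$.

*Step 1. Coordinates.* Write $x=(z,t)$ with $z=x_1+ix_2$. Divide $E_3\setminus\{0\}$ into the two *caps* $|z|\le|t|$ and the *band* $|z|\ge|t|$. A point of the band has a unique representation

$$z=e^{is}(t+i\rho),\qquad \rho=\sqrt{|z|^2-t^2},$$

with $s$ taken modulo $2\pi$. The sets $s=\mathrm{const}$ are half-planes, with linear coordinates $t$ and $\rho\ge0$.

Let $\nu(s)=(\cos s,\sin s,-1)$. Then $(\nu,x)=0$ and $(\nu',x)=\rho$. For $\rho>0$ we obtain

$$\nabla s=-\frac{\nu}{\rho},\qquad \nabla\rho=\frac{t\nu}{\rho}+\nu'. \tag{5}$$

Put $\sigma=|\sin2s|$. The estimates below are uniform when $|x|$ stays away from $0$ and $\infty$, unless stated otherwise.

*Step 2. A first approximation.* Put

$$u=\frac{x_1^4-x_2^4}{t^3}\ \text{ in the caps},\qquad u=(P(s),x)\ \text{ in the band},$$

where $P(s)=(4\cos^3s,\,-4\sin^3s,\,-3\cos2s)$.

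We have $P'=-6\sin2s\cdot\nu$, so $\nabla u=P(s)$ in the band. The gradient of the first formula at $(te^{is},t)$ is also $P(s)$. Hence the homogeneous function $u$ is $C^1$ outside the origin. By (5), inside the band

$$u''=\frac{6\sin2s}{\rho}\,\nu\nu^T. \tag{6}$$

*Step 3. A correction.* Let $\beta(s)=\sin^{19}2s$ and $b=\beta'/\beta=38\cot2s$. In the band put

$$W=-\beta(s)R,\qquad R=\sqrt{(t+b(s)\rho)^2+\rho^2},$$

with $W=0$ where $\sigma=0$.

First regard $W$ as a function of $(s,t,\rho)$. Since $\rho\le R$ and $|t|\le(1+|b|)R$, we have $1/R=O(\sigma^{-1})$. The derivatives of $R^2$ of order $j$ are $O(\sigma^{-2-j})$. So those of $R$ of order at most three are $O(\sigma^{-14})$, while those of $\beta$ are $O(\sigma^{16})$. Therefore $W$ is a $C^3$ function of $(s,t,\rho)$, and its derivatives of order at most three are $O(\sigma^2)$.

By (5),

$$\nabla W=\frac{tW_\rho-W_s}{\rho}\,\nu+W_\rho\,\nu'+W_t\,(0,0,1).$$

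At $\rho=0$ we have $tW_\rho=W_s=-\beta'|t|$. For small $\rho$ the quotient is therefore the mean value of $\partial_\rho(tW_\rho-W_s)$ over $[0,\rho]$. It follows that $\nabla W$ is a $C^1$ function of $(s,t,\rho)$ up to $\rho=0$, with first derivatives $O(\sigma^2)$. Using (5) again, the Hessian in the variables $x$ satisfies

$$W''=O(\sigma^2/\rho). \tag{7}$$

In the caps put

$$W=\chi(|z|/|t|)\,\big[(|z|-|t|)\beta''(\theta)-|z|\beta(\theta)\big],\qquad\theta=\arg z. \tag{8}$$

Here $\chi$ is a piecewise polynomial $C^2$ function equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,\infty)$.

To compare the two definitions, fix $t\ne0$ and $s$ with $\sigma\ne0$, and let $\zeta=\rho/t\to0$. We have $|z|=|t|\sqrt{1+\zeta^2}$ and $\theta\equiv s+\arctan\zeta \pmod\pi$. Both $-\beta R$ and the expression (8) then equal

$$-|t|\big(\beta(s)+\beta'(s)\zeta+\tfrac12\beta(s)\zeta^2\big)+O(|\zeta|^3).$$

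The distance to the cap is of order $\zeta^2$. Hence the values and gradients of the two definitions agree on the common boundary where $\sigma\ne0$, and by continuity on all of it. Thus $W$ is $C^1$ outside the origin.

Now put $H=u+\varepsilon W$ and $H(0)=0$, with $\varepsilon>0$ small. This function is homogeneous, semialgebraic and Lipschitzian.

*Step 4. Changes of sign.* Since $H$ is $C^1$ outside the origin, the condition of Theorem 1 reduces to the following: for each $g\neq0$, the function $H-(\nabla H(g),\cdot)$ takes both signs arbitrarily near $g$. This holds whenever $g$ belongs to a closed segment on which $H$ is strictly convex and to another on which it is strictly concave.

(a) Consider the discs $|z|\le1$, $t=\pm1$. By (8), the second derivatives of $W$ in $x_1,x_2$ are $O(x_1^2x_2^2)$ there. So for small $\varepsilon$

$$t\,\frac{\partial^2H}{\partial x_1^2}\ge x_1^2,\qquad t\,\frac{\partial^2H}{\partial x_2^2}\le-x_2^2.$$

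The chords parallel to the two axes are the required segments. This settles all points of the caps except the boundary points with $x_1x_2=0$.

(b) Inside the band consider lines parallel to the $t$-axis. By (6) and (7), the second derivative of $H$ along them is

$$\frac{6\sin2s+\varepsilon\,O(\sigma^2)}{\rho}.$$

For small $\varepsilon$ it has the sign of $\sin2s$. On a half-plane $s=\mathrm{const}$ with $\sigma\neq0$, the function $u$ is linear and $R$ is a Euclidean norm. Hence on non-radial segments of this half-plane $H$ is strictly concave if $\sin2s>0$ and strictly convex if $\sin2s<0$. This settles the points with $\rho>0$ and $\sigma\ne0$.

(c) At a point with $\rho>0$ and $\sigma=0$, the function $\sin2s$ changes sign along the line parallel to the $t$-axis, by (5). So $H$ is strictly convex on one side of the point and strictly concave on the other.

(d) The remaining points have $\rho=\sigma=0$. On a closed half-plane with $\sigma=0$ the gradient of $H$ is the constant $P(s)$. Each remaining point is thus a limit of points from (c) with the same gradient, and inherits the change of sign.

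*Step 5. Quasidifferentiability at the origin.* We work on the sphere $|x|=1$. In the caps $H''$ is bounded. In the band $\nabla H$ is a $C^1$ function of $(s,t,\rho)$, so (5) gives

$$H''=\rho^{-1}a\nu^T+O(1)$$

with a bounded vector $a$. Since $H''$ is symmetric, $a\nu^T-\nu a^T=O(\rho)$. Applying this matrix to $\nu$ gives $2a=(a,\nu)\nu+O(\rho)$. Hence

$$H''=\rho^{-1}c(x)\,\nu\nu^T+O(1)$$

with $c(x)$ bounded.

Let $\Psi=\rho^3/|x|^2$ in the band and $\Psi=0$ elsewhere. This homogeneous function is $C^1$ outside the origin. As $2t^2+\rho^2=1$, in the band we have

$$\Psi''=3t^2\rho^{-1}\nu\nu^T+O(1)=\tfrac32\rho^{-1}\nu\nu^T+O(1).$$

The Hessian of a homogeneous function annihilates $x$, and that of $|x|$ is the identity on $x^\perp$. So we can choose $c_1$, and then $c_2$, such that both $p=c_1\Psi+c_2|x|$ and $p+H$ have positive semidefinite Hessians wherever $|z|\ne|t|$.

Both functions are $C^1$ outside the origin. They are therefore convex on each line which avoids the origin and meets the cone $|z|=|t|$ in finitely many points. By continuity they are convex on $E_3$. Thus $H=(p+H)-p$ is a difference of sublinear functions, and Theorem 1 completes the proof. ∎

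## 4. A lower bound for systems of constraints

**Theorem 4.** *Let a system of $m$ constraints on $E_n$ be absolutely regular in an open cone $K$, and let $H$ be of class $C^2$ on a non-empty open subset of $K$. Then $n\ge2m+1$.*

*Proof.* Suppose that $n\le2m$. Take an affine hyperplane which meets the given subset and does not contain the origin, and let $F$ be the restriction of $H$ to the intersection. Affine mappings on this hyperplane are restrictions of linear ones. By homogeneity it is enough to obtain (3) on the hyperplane, near a zero, after adding an affine mapping to $F$.

Choose $\lambda\ne0$ and a point $g$ for which the Hessian of $(\lambda,F)$ has the largest possible rank. This rank is at most $n-1\le2m-1$. After changing the sign of $\lambda$ if necessary, the Hessian has at most $m-1$ negative eigenvalues. An invertible linear transformation of $E_m$ does not affect absolute regularity, so we may assume that $\lambda=e_1$.

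Subtract from $F$ its first-order Taylor polynomial at $g$. Take affine coordinates $(y,w)$ centred at $g$, with $y=(y_+,y_-)$, in which the quadratic part of $F_1$ is $|y_+|^2-|y_-|^2$. Then $\dim y_-\le m-1$. Some of these groups of variables may be absent.

We claim that for small $w$

$$F(0,w)=0,\qquad \frac{\partial F_1}{\partial y}(0,w)=0. \tag{9}$$

This is a version with parameters of the classical fact that a graph whose Hessian has constant rank is ruled (cf. [5]).

For $(\lambda,\eta,w)$ near $(e_1,0,0)$ write $f=(\lambda,F)$, and let $y(\lambda,\eta,w)$ be the local $C^1$ solution of $f_y(y,w)=\eta$. Put

$$S(\lambda,\eta,w)=f(y,w)-(\eta,y),\qquad y=y(\lambda,\eta,w).$$

Then $S_\lambda=F(y,w)$, $S_\eta=-y$ and $S_w=f_w$. Moreover,

$$S_{ww}=f_{ww}-f_{wy}f_{yy}^{-1}f_{yw}=0,$$

because the rank of $f''$ cannot exceed $\dim y$. So $S$ is affine in $w$, and hence so are $S_\lambda$ and $S_\eta$.

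The affine function $y(e_1,0,w)$ has zero value and derivative at $w=0$, and so vanishes identically. This gives the second equality in (9). It also shows that $F(0,w)=S_\lambda(e_1,0,w)$ is affine. Since $F$ has zero value and derivative at the origin, the first equality follows.

By (9) and Taylor's formula in $y$, near the origin we have

$$F_1\ge\tfrac12|y|^2-2|y_-|^2,\qquad|\hat F|\le\tfrac14|y|,$$

where $F=(F_1,\hat F)$. Put $G_1=F_1$ and $\hat G=\hat F+(y_-,0)$, which is possible since $\dim y_-\le m-1$. Then $|y_-|^2\le2|\hat G|^2+\frac18|y|^2$. Consequently

$$G_1\ge\tfrac14|y|^2-4|\hat G|^2\ge-|\hat G|$$

near the origin. Lemma 2 now gives a contradiction. ∎

Theorem 4 is sharp for every $m$, even if $K$ is required to contain all directions outside an arbitrarily thin band.

**Theorem 5.** *Let $n\ge2m+1$ and $0<\delta<1$. Write $x=(z,t)\in\mathbb C^m\times E_{n-2m}$. There is a homogeneous semialgebraic system of $m$ constraints, of class $C^2$ outside the origin, which is absolutely regular in the cone $K=\{x\mid |t|>\delta|x|\}$.*

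*Proof.* Let $\psi$ be a positive piecewise polynomial $C^2$ function on $[0,1]$ which is constant near $0$ and satisfies $\psi(\tau)=\tau$ for $\tau\ge\delta$. Put

$$h_j(x)=\frac{\operatorname{Re}z_j^2}{|x|\,\psi(|t|/|x|)},\qquad j=1,\dots,m.$$

Let $G=h+L$ vanish at $(z^0,t^0)\in K$. Every real linear function of $z$ is the real part of a complex linear one. So near $z^0$ we have $G(z,t^0)=\operatorname{Re}P(z)$, where

$$P_j(z)=z_j^2/|t^0|+\ell_j(z)$$

and the complex affine functions $\ell_j$ can be chosen so that $P(z^0)=0$.

The quadratic terms dominate at infinity. The zero set of $P$ is therefore a compact algebraic subset of $\mathbb C^m$, and hence finite. An isolated zero of a holomorphic mapping $\mathbb C^m\to\mathbb C^m$ has positive Brouwer degree.

Fix a small ball about $z^0$. If $\tilde G$ is continuous and sufficiently close to $G$, the mapping $\tilde G(z,t^0)+i\operatorname{Im}P(z)$ has the same degree on this ball, and so vanishes in it. Thus $(z^0,t^0)$ is a stable zero of $G$, and Lemma 1 applies. ∎

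## 5. Systems which are absolutely regular in all directions

**Theorem 6.** *Let $n\ge 3m+2\lceil2\sqrt m\,\rceil+5$; in particular, $n\ge3m+4\sqrt m+7$ suffices. Then there is an absolutely regular system of $m$ constraints on $E_n$ which is homogeneous, semialgebraic and real-analytic outside the origin.*

*Proof.* Put

$$r=\lceil m/2\rceil,\quad s=\lceil2\sqrt m\,\rceil+1,\quad d=m+s,\quad N=d+r+1.$$

Then $2N\le n$, and we write $x=(z,y)\in\mathbb C^N\times E_{n-2N}$.

For a mapping $Q:\mathbb C^N\to\mathbb C^r$ whose components are complex quadratic forms, and for $z\ne0$, let

$$V(z)=\{\xi\in z^\perp\mid Q'(z)\xi=0\},$$

where $z^\perp$ is the Hermitian orthogonal complement. This complex space has dimension at least $d$. We claim that $Q$ can be chosen so that, for all $z\neq0$ and $\mu\in\mathbb C^r\setminus\{0\}$:

(i) $\dim V(z)\le d+1$;

(ii) the restriction of the form $\mu Q=\sum\mu_jQ_j$ to $V(z)$ has nullity at most $s-1$.

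For fixed $z$, the value $Q(z)$, the linear mapping $Q'(z)|_{z^\perp}$ and the restriction $Q|_{z^\perp}$ are independent linear coordinates on the space of all $Q$.

Condition (i) fails when the $r\times(N-1)$ matrix $Q'(z)|_{z^\perp}$ has rank at most $r-2$. This is impossible for $r=1$, and otherwise it happens in complex codimension $2(d+2)>N-1$.

Now fix also $\mu$ and the first two coordinates. Then $\mu Q|_{V(z)}$ is an arbitrary quadratic form, so (ii) fails in complex codimension $s(s+1)/2$. Since $s(s-1)/2\ge2m+1\ge m+2r$, we have

$$s(s+1)/2\ge m+2r+s>(N-1)+(r-1).$$

The conditions depend only on the complex lines through $z$ and $\mu$, which range over projective spaces of dimensions $N-1$ and $r-1$. All the sets involved are real semialgebraic. Counting dimensions shows that the unsuitable mappings $Q$ form a set of positive codimension, which proves the claim. Fix a suitable $Q$.

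Consider the triples $(z,\mu,V)$ in which $|z|=|\mu|=1$ and $V\subset V(z)$ is a complex subspace of dimension exactly $d$. They form a compact set. By (i) and (ii), the form $\mu Q|_V$ has nullity at most $s$, and so has rank at least $m$. The real part of a complex quadratic form of rank $k$ has $k$ negative eigenvalues.

By compactness there is therefore a $\kappa>0$ with the following property. For all $z\neq0$ and $\mu\ne0$, the space $V(z)$ contains a real $m$-dimensional subspace on which

$$\operatorname{Re}\mu Q(\xi)\le-\kappa|\mu||\xi|^2. \tag{10}$$

Define

$$\tilde h(x)=\frac{Q(z)}{\big(|Q(z)|^2+\kappa^2|x|^4\big)^{1/4}}\in\mathbb C^r=E_{2r},\qquad \tilde h(0)=0,$$

and let $h$ consist of the first $m$ real components of $\tilde h$. We check the hypothesis of Theorem 2.

Write $\tilde h=\Phi(Q(z),|x|^2)$, where

$$\Phi(w,\tau)=R^{-1/2}w,\qquad R=(|w|^2+\kappa^2\tau^2)^{1/2}.$$

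The real derivatives of $\Phi$ are

$$\Phi_w=R^{-1/2}\Big(I-\frac{ww^T}{2R^2}\Big),\qquad \Phi_\tau=-\tfrac12\kappa^2\tau R^{-5/2}w .$$

The eigenvalues of $\Phi_w$ are at least $\frac12R^{-1/2}$. Since $2\kappa\tau|w|\le R^2$, we also have $|\Phi_\tau|\le\frac14\kappa R^{-1/2}$.

Fix $x\neq0$ and a unit vector $\lambda\in E_{2r}$. If $z=0$, understand $V(z)$ to mean $V(z')$ for any $z'\ne0$. For $\xi\in V(z)$, regarded as a vector of $E_n$, and real $\alpha$,

$$Q(z+\alpha\xi)=Q(z)+\alpha^2Q(\xi),\qquad|x+\alpha\xi|^2=|x|^2+\alpha^2|\xi|^2.$$

Hence

$$\tfrac12\big(\lambda,\tilde h''(x)[\xi,\xi]\big)=(\Phi_w\lambda,Q(\xi))+(\lambda,\Phi_\tau)|\xi|^2 .$$

The first term on the right is $\operatorname{Re}\mu Q(\xi)$ for some $\mu$ with $|\mu|\ge\frac12R^{-1/2}$. On the subspace given by (10), the sum is at most $-\frac14\kappa R^{-1/2}|\xi|^2$. So the Hessian has at least $m$ negative eigenvalues, and Theorem 2 applies. ∎

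Theorems 3, 4 and 6 together prove (2).

## 6. Necessary conditions for a minimum without a regularity assumption

Let $f$ be locally Lipschitzian and quasidifferentiable, and let $\varphi$ be of class $C^1$ with $\varphi(0)=0$. Consider the problem

$$\min\{f(x)\mid h(x)+\varphi(x)=0\}. \tag{11}$$

**Proposition.** *The system $h$ is absolutely regular if and only if the condition*

$$\frac{\partial f(0)}{\partial g}\ge0\qquad\forall\, g\in\gamma_0(h+\varphi) \tag{12}$$

*holds for all such $f$ and $\varphi$ for which the origin is a local solution of* (11).

*Proof.* At a local solution the inequality in (12) holds on $\Gamma(h+\varphi)$, so (1) implies (12).

Conversely, let $g\in\gamma_0(h+\varphi)\setminus\Gamma(h+\varphi)$. Some open cone about $g$ contains no non-zero feasible points near the origin. Take a homogeneous function $f$ which is smooth outside the origin, negative at $g$ and zero outside this cone. The origin is then a local solution of (11), and (12) fails. ∎

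For $m=1$, condition (12) is the one which [9, Theorem 4] expresses through sub- and superdifferentials. For the constraints of Theorem 3 that theorem therefore holds with no assumption on the smooth term $\varphi$.

**Remark.** These conclusions cannot be reached by the tests of [9, Theorem 2] or [3, Theorem 3.2], whatever $h$ may be. By Rademacher's theorem $H$ is differentiable at some $g\ne0$. For $\varphi(x)=-H'(g)x$, the mapping $G=H+\varphi$ has zero value and zero derivative at $g$.

Let $[A,B]$ be any quasidifferential of $G_1$ at the origin. Let $w\in B$ be such that the sublinear function $p(x)=\max_{v\in A}(v+w,x)$ satisfies $p(g)\le0$. Such elements exist because $G_1(g)=0$. Since $p\ge G_1$, the convex function $p$ has its minimum at $g$, and so $0\in A+w$.

Thus $-A$ meets $B$, and the test of [9, Theorem 2] fails. The constraint qualification of [3, Theorem 3.2] requires $p$ to take a negative value, so it fails for every choice of elements whose associated cone contains $g$. Nevertheless, for the systems of Example 2 and Theorems 3 and 6, the direction $g$ belongs to $\Gamma(h+\varphi)$.
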